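# On the bias of the PCA-based estimate of the second fundamental form

Claude

*Autonomous unpublished manuscript*

We determine how regular a sampling distribution must be for the curvature estimate of [Kim et al., 2013] to converge. That estimate takes coordinates from local PCA and fits a quadratic form with no linear term. We allow any probability measure $P$ on a $d$-dimensional $C^2$ submanifold, and we center the PCA at the base point. Our main result holds at $P$-almost every point that meets two conditions: the top $d$ local PCA eigenvalues are comparable to the squared radius, and the manifold is not both minimal and flat in some direction there.

At such a point, the asymptotic error along the worst admissible sequence of radii is comparable to the squared distance between the blow-ups of $P$ and the uniform distribution. The estimate is therefore consistent exactly when these blow-ups become uniform. The error is also at least a constant times $d-\dim P$, and this order is sharp. For PCA centered at the local mean, we prove the same under additional rank conditions.

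**A toy example.** Let $M$ be the paraboloid $z=x_1^2+x_2^2$. Sample $x$ from the unit disc with density proportional to $1+a\,\mathrm{sgn}(x_1)$, where $0\le a<1$. This satisfies the strong density assumption of [Kim et al., 2013]. By Lemma 1 below, if $\epsilon\to0$ and $n\epsilon^2\to\infty$, the form fitted at the origin tends in probability to

$$x_1^2+x_2^2-\frac{4ab}{\pi}\Big(x_1^2+\frac{x_2^2}{5}\Big).$$

Here $b=16a/(5\pi)$ for PCA centered at the base point, and $b=24\pi a/(45\pi^2-320a^2)$ for PCA centered at the mean. Table 1 shows that a convex surface can even be reported as a saddle.

| $a$ | 0 | 0.3 | 0.6 | 0.9 |
|---|---|---|---|---|
| Base point | (1, 1) | (0.88, 0.98) | (0.53, 0.91) | (−0.05, 0.79) |
| Mean | (1, 1) | (0.98, 1.00) | (0.89, 0.98) | (0.58, 0.92) |

Table 1: Limits of the coefficients of $(x_1^2,x_2^2)$. The true values are $(1,1)$.

The convergence proof in [Kim et al., 2013] takes the height function to have zero gradient at the base point, as it does over the exact tangent plane. The PCA plane can tilt by an angle of order $\epsilon$. This changes heights by order $\epsilon^2$, which is as large as the curvature term.

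## 1 Problem statement & proof outline

Let $M\subset\mathbb R^{\tilde d}$ be an embedded $C^2$ submanifold of dimension $d$ without boundary. Let $X_1,X_2,\dots$ be independent samples from a Borel probability measure $P$ on $M$. We write $\Pi_p$ for the orthogonal projection onto $T_pM$, and use it to extend $II_p$ to $\mathbb R^{\tilde d}$. Balls $\mathcal B(x,r)$ are closed, and tensor norms are Hilbert–Schmidt.

**The estimate.** Fix $p\in M\cap\operatorname{spt}P$ and consider the vectors $y_i=X_i-p$ with $i\le n$ and $|y_i|\le\epsilon$. Let $\widehat\Pi$ project onto the span $\widehat T$ of the top $d$ eigenvectors of $\sum y_iy_i^\top$. Then $\widehat{II}$ minimizes

$$\sum_i\big|(I-\widehat\Pi)y_i-\tfrac12\widehat{II}(\widehat\Pi y_i,\widehat\Pi y_i)\big|^2$$

over symmetric bilinear maps $\widehat T\times\widehat T\to\widehat T^\perp$, extended by $\widehat\Pi$. Ties are broken in any measurable way.

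A deterministic sequence $\epsilon_n\to0$ is *admissible* if $nP(\mathcal B(p,\epsilon_n))\to\infty$. The asymptotic error $\beta(p)$ is the infimum of the numbers $b$ such that

$$\Pr\big(\min\{1,\|\widehat{II}-II_p\|\}>b\big)\to0$$

for every admissible sequence. Thus $\beta(p)=0$ means that the estimate is consistent at $p$. The asymptotic tilt $\tau(p)$ is defined in the same way from $\|\widehat\Pi-\Pi_p\|/\epsilon_n$, without truncation.

**The distribution.** For a measure $\nu$, let $\nu_{x,r}$ be its normalized restriction to $\mathcal B(x,r)$, mapped to the unit ball by $y\mapsto(y-x)/r$. The *blow-ups* of $P$ at $p$ are the weak limit points of $P_{p,r}$ as $r\to0$. They form a compact set $\mathcal L(p)$ of probability measures on the unit ball of $T_pM$. Let $U$ be the uniform distribution on that ball and $W_1$ the Wasserstein distance. Put

$$\delta(p)=\max_{\lambda\in\mathcal L(p)}W_1(\lambda,U),\qquad \dim(P,p)=\liminf_{r\to0}\frac{\log P(\mathcal B(p,r))}{\log r}.$$

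The first quantity is a version of the $\alpha$-numbers of [Tolsa, 2009].

Let $A_i$ be the shape operators at $p$ in an orthonormal normal frame. For $\Lambda\ge1$, we call $p$ *$\Lambda$-regular* if $\|II_p\|\le\Lambda$ and, on $T_pM$,

$$S_p:=\sum_i\big((\operatorname{tr}A_i)^2I+A_i^2\big)\succeq\Lambda^{-1}I,\tag{1}$$

$$G_\lambda:=\int uu^\top d\lambda\succeq\Lambda^{-1}I\quad\text{for all }\lambda\in\mathcal L(p).\tag{2}$$

The matrix $S_p$ is singular exactly when the mean curvature vector vanishes and $II_p(v,\cdot)=0$ for some tangent $v\ne0$. For curves and surfaces, this means $II_p=0$.

Condition (2) says that PCA sees $d$ dimensions. It holds for some $\Lambda$ under the strong density assumption. It also holds if $P$ is *Ahlfors regular* of dimension $s>d-1$, meaning $P(\mathcal B(x,r))\asymp r^s$ on its support for $r\le1$. Indeed, a blow-up then gives mass $O(h^{s-d+1})$ to any slab of width $h$.

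Unless stated otherwise, the constants $c,C>0$ depend only on $d,\tilde d,\Lambda$.

**Theorem 1.** *At $P$-almost every $\Lambda$-regular point $p$,*

$$c\,\delta(p)\le\tau(p)\le C\delta(p),\qquad c\,\delta(p)^2\le\beta(p)\le C\delta(p)^2,\tag{3}$$

$$\beta(p)\ge c\,\big(d-\dim(P,p)\big).\tag{4}$$

*The upper bound on $\beta$ holds at every $p\in M\cap\operatorname{spt}P$ with $\|II_p\|\le\Lambda$.*

The lower bounds are attained along radii that decrease as slowly as one wishes, so no growth condition on $n\epsilon^d$ removes them.

The theorem shows how far the strong density assumption can be relaxed. By Lebesgue differentiation, the estimate is consistent almost everywhere for every absolutely continuous $P$. The same is true for some singular $P$ (Sec. 6). In contrast, it is inconsistent at almost every point of a Sierpiński carpet drawn on a sphere, with its natural measure. Section 6 also shows that (4) has the right order and that (1) cannot be dropped.

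The supplement of [Kim et al., 2013] does not specify how its PCA is centered, so we also treat the other convention.

**Theorem 2.** *Suppose that $\widehat T$ is computed from the covariance of the $y_i$. The upper bound on $\beta$ is unchanged. If $d\ge2$, then (3) and (4) hold at $P$-almost every $\Lambda$-regular point with two further properties:*

- *every blow-up has covariance at least $\Lambda^{-1}I$;*
- *every real quadratic form $f$ on $T_pM$ equals $\langle II_p,\xi\rangle$ for a normal vector with $|\xi|\le\Lambda\|f\|$.*

The last property requires codimension at least $d(d+1)/2$. We do not know whether it is needed. We also make no claim of necessity at points where (2) fails.

**Earlier work.** The convergence results that we know give sufficient conditions on a density. [Singer and Wu, 2012] show that local PCA is better than first-order accurate for smooth densities, away from the boundary. [Cao et al., 2021] analyze a Weingarten map estimate with exact tangent spaces, and [Chen and Wu, 2025] analyze quadratic fitting for Hessians of functions. For densities bounded above and below, [Aamari and Levrard, 2019] obtain nearly minimax rates by optimizing the plane and the polynomial together. Our lower bounds concern the two-step estimate above and do not apply to theirs.

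The closest arguments are in geometric measure theory. When $M$ is a sphere, our limiting equation describes the symmetric measures studied in [Mattila and Preiss, 1995] and [Jaye et al., 2018]. The use of analyticity of Gaussian convolutions follows the latter paper and [Kirchheim and Preiss, 2002]. What we add is the link to curvature estimation, the treatment of every form $II_p$ satisfying (1), and bounds of sharp order. These bounds assume no density and no doubling property.

**Proof outline.** Write $q(u)=II_p(u,u)$. The tilt is governed by the third moment

$$\sigma(p)=\max_{\lambda\in\mathcal L(p)}\Big\|\int u\otimes q(u)\,d\lambda\Big\|.$$

Section 2 proves, at every point satisfying the hypotheses of either theorem,

$$c\sigma\le\tau\le C\delta,\qquad c\sigma^2\le\beta\le C\delta^2.\tag{5}$$

At a single point, $\sigma$ cannot control $\delta$, since any centrally symmetric blow-up has zero third moments. At almost every $\Lambda$-regular point, however, we will show that

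$$\delta\le C\sigma,\qquad d-\dim(P,p)\le C\sigma^2.\tag{6}$$

Both theorems follow from (5) and (6). To prove (6), we smooth the tangent measures of $P$ with the heat kernel and bound the logarithmic gradient of the result (Sec. 3). Integrating this bound along the heat flow gives both inequalities (Sec. 4). Section 5 shows that, for Ahlfors regular measures, the failure is not confined to rare radii.

## 2 Bounds on $\tau$ and $\beta$ (5)

**Lemma 1.** *Let $p_j\to p$ in $M$ and $\epsilon_j\to0$. Compute the estimate at $p_j$ from finitely many points of $M\cap\mathcal B(p_j,\epsilon_j)$. Suppose that their rescaled empirical distributions converge to $\lambda$, with $G_\lambda$ invertible. Put*

$$L=\tfrac12\Big(\int q(u)u^\top d\lambda\Big)G_\lambda^{-1}.$$

*Then $\|\widehat\Pi-\Pi_{p_j}\|/\epsilon_j\to\sqrt2\|L\|$. Every limit point $E$ of $\widehat{II}-II_{p_j}$ satisfies*

$$\int\big(\tfrac12E(u,u)+Lu\big)f(u)\,d\lambda=0\quad\text{for all real quadratic forms }f.\tag{7}$$

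*If no nonzero quadratic form on $T_pM$ vanishes $\lambda$-almost everywhere, the errors converge to the unique solution of (7).*

*With mean centering, the same holds with $L=\frac12\operatorname{Cov}(q,u)\operatorname{Cov}(u)^{-1}$, provided that $\operatorname{Cov}(u)$ is invertible.*

*Proof.* Split a rescaled neighbor into tangent and normal parts, $y/\epsilon_j=u+\epsilon_jw$. Since $M$ is $C^2$, we have $w=\frac12q(u)+o(1)$ uniformly. With bars denoting sample means, PCA diagonalizes

$$\begin{pmatrix}\overline{uu^\top}&\epsilon_j\overline{uw^\top}\\ \epsilon_j\overline{wu^\top}&\epsilon_j^2\overline{ww^\top}\end{pmatrix}.$$

The upper left block tends to $G_\lambda$. By first-order perturbation of an isolated spectral subspace, $\widehat T$ is the graph of $\epsilon_j(L+o(1))$. This proves the first claim and gives

$$\widehat\Pi y/\epsilon_j=u+o(1),\qquad (I-\widehat\Pi)y/\epsilon_j^2=\tfrac12q(u)-Lu+o(1).$$

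Equation (7) is the limit of the normal equations of the fit. Under the extra hypothesis, the Gram matrix of the fit has an invertible limit, so the fitted forms converge. For mean centering, replace each block by the corresponding covariance. □

Along an admissible sequence, the number of neighbors tends to infinity in probability. Hence their rescaled empirical distribution is within $o(1)$ of $P_{p,\epsilon_n}$ in $W_1$, in probability. Every subsequence therefore has a further subsequence on which Lemma 1 applies almost surely, with some $\lambda\in\mathcal L(p)$. Conversely, if $P_{p,r_j}\to\lambda$, then repeating each $r_j$ often enough gives an admissible sequence with limit $\lambda$. It remains to bound $L$ and $E$ for each blow-up. Unbounded errors cause no difficulty for the lower bounds.

**Upper bounds.** The odd moments of $U$ vanish, so the first and third moments of $\lambda$ are $O(\delta)$. Thus $\|L\|\le C\delta$ for either centering. If $\delta$ is below a small dimensional constant, then $G_\lambda$, the covariance and the quadratic Gram matrix are automatically uniformly invertible. In that case (7) gives $\|E\|\le C\delta\|L\|\le C\delta^2$. For larger $\delta$, use $\beta\le1$.

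**Lower bounds, centering at the base point.** Since $G_\lambda\preceq I$, we have $2\|L\|\ge\|\int u\otimes q\,d\lambda\|$. Test each normal component of (7) against the same component of $q$, and sum. This gives

$$C\|E\|\ge\int\langle Lu,q(u)\rangle\,d\lambda=2\operatorname{tr}(LG_\lambda L^\top)\ge c\Big\|\int u\otimes q\,d\lambda\Big\|^2.\tag{8}$$

**Lower bounds, centering at the mean.** Let $f=\langle q,\xi\rangle$ be a quadratic form with $\int f\,d\lambda=0$ and $|\xi|\le\Lambda\|f\|$. Put $\ell(u)=\langle Lu,\xi\rangle$. The definition of $L$ and (7) give

$$\int fu\,d\lambda=2\operatorname{Cov}(\ell,u),\qquad 2\operatorname{Var}(\ell)=\int\ell f\,d\lambda\le C\|E\|\|f\|^2.$$

Hence $|\int fu\,d\lambda|\le C\|f\|\min\{\|L\|,\|E\|^{1/2}\}$.

Choose linear coordinates in which $G_\lambda=I$. For $i\ne k$, the forms $u_iu_k$ and $u_i^2-u_k^2$ have mean zero. Every cubic monomial is either a multiple of some $u_iu_k$ or equal to

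$$u_i^3=u_i(u_i^2-u_k^2)+u_k(u_iu_k).$$

All third moments are therefore at most $C\min\{\|L\|,\|E\|^{1/2}\}$ in absolute value. This completes the proof of (5).

## 3 Bound on $\nabla\log\rho_t$

A *tangent measure* of $P$ at $p$ is a nonzero Radon measure that is a vague limit of positive multiples of the images of $P$ under $y\mapsto(y-p)/r_j$, with $r_j\to0$. It is carried by $T_pM$, which we identify with $\mathbb R^d$. Dilates and positive multiples of tangent measures are tangent measures.

**Lemma 2** ([Preiss, 1987]; [Mattila, 1995, Theorems 2.12 and 14.16])**.** *The following hold at $P$-almost every $p$.*

*(a) $\liminf_{r\to0}r^{-d}P(\mathcal B(p,r))>0$.*

*(b) If $\nu$ is a tangent measure at $p$ and $x\in\operatorname{spt}\nu$, then the translate of $\nu$ by $-x$ is also a tangent measure at $p$.*

Part (a) comes from differentiating the volume measure of $M$ with respect to $P$.

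Let $\mathcal M(\eta)$ be the class of nonzero Radon measures $\nu$ on $\mathbb R^d$ for which

$$\int uu^\top d\nu_{x,t}\succeq\Lambda^{-1}I,\qquad\Big\|\int u\otimes q(u)\,d\nu_{x,t}\Big\|\le\eta\tag{9}$$

for all $x\in\operatorname{spt}\nu$ and $t>0$. Here $q=(q_i)$, with $q_i(u)=u^\top A_iu$, may be any fixed form of norm at most $\Lambda$ that satisfies (1).

It is enough to check (9) when $\nu(\partial\mathcal B(x,t))=0$, because the other radii are limits of these from above. Two facts follow.

- At a $\Lambda$-regular point satisfying Lemma 2, every tangent measure belongs to $\mathcal M(\sigma(p))$. Indeed, $\nu_{x,t}\in\mathcal L(p)$ for these radii.
- If $\nu_j\in\mathcal M(\eta_j)$ and $\eta_j\to0$, then any nonzero vague limit belongs to $\mathcal M(0)$. To see this, pass to convergent forms $q$ and approximate $x$ by points of $\operatorname{spt}\nu_j$.

Set $g(u)=\pi^{-d/2}e^{-|u|^2}$, $g_t(u)=t^{-d}g(u/t)$ and $\rho_t=\nu*g_t$. For $\nu$ of polynomial growth,

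$$\partial_t\rho_t=\tfrac t2\Delta\rho_t,\qquad\rho_t*g_s=\rho_{\sqrt{t^2+s^2}}.\tag{10}$$

We use two kernels, $K_l(u)=|u|^{2l}g(u)\,u\otimes q(u)$ for $l=0,1$. Write the radial factor as $\phi(|u|)=-\int_{|u|}^\infty\phi'(s)\,ds$. For $\nu\in\mathcal M(\eta)$ and $x\in\operatorname{spt}\nu$, Fubini's theorem gives

$$\|\nu*K_l(x)\|\le\eta\int_0^\infty s^3|\phi'(s)|\,\nu(\mathcal B(x,s))\,ds\le C\eta\,\rho_{\sqrt2}(x).\tag{11}$$

Condition (1) enters through the following identity.

**Lemma 3.** *Each component of $\nabla\Delta g$ is a linear combination of derivatives, of order at most four, of the components of $K_0$ and $K_1$. The coefficients are bounded by $C$.*

*Proof.* Put $B_i=2A_i+(\operatorname{tr}A_i)I$, so that $\Delta(uq_i)=2B_iu$. Direct differentiation gives

$$\begin{aligned}
B_i\nabla g&=(4|u|^2-2d-12)\,uq_ig-\Delta(uq_ig),\\
q_i(\partial)\nabla g&=-8uq_ig-2B_i\nabla g,\\
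(\operatorname{tr}A_i)\nabla\Delta g&=\nabla\operatorname{div}(B_i\nabla g)-2q_i(\partial)\nabla g,\\
2A_i\nabla\Delta g&=\Delta(B_i\nabla g)-(\operatorname{tr}A_i)\nabla\Delta g.
\end{aligned}$$

Each left side, in turn, is a combination of the required kind. Multiply the third line by $\operatorname{tr}A_i$ and the fourth by $A_i/2$, then add and sum over $i$. The left side becomes $S_p\nabla\Delta g$, and we apply $S_p^{-1}$. □

Call $\nu$ *tame* if $\rho_1(0)=1$ and $\rho_{2^k}(0)\le(3/2)^k$ for all integers $k\ge0$. A tame measure satisfies $\nu(\mathcal B(0,R))\le CR^{d+1}$ for $R\ge1$. Tame measures thus form a vaguely compact set, on which each $\rho_t(0)$ is continuous.

**Lemma 4.** *(a) If $\nu\in\mathcal M(0)$ has polynomial growth, then $\Delta\rho_t(x)$ is independent of $x$ and $t$.*

*(b) There is $\eta_0=\eta_0(d,\tilde d,\Lambda)>0$ such that every tame $\nu\in\mathcal M(\eta_0)$ has $\rho_{1/2}(0)\ge3/4$ and charges every open ball of radius $1/2$ contained in $\mathcal B(0,1)$.*

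*Proof.* (a) Suppose that a smooth function $F$ vanishes on $\operatorname{spt}\nu$, and let $x\in\operatorname{spt}\nu$. As $t\to0$, we have $\nabla F(x)\cdot u=o(1)$ uniformly on the support of $\nu_{x,t}$. The first inequality in (9) forces $\nabla F(x)=0$. By induction, all derivatives of $F$ vanish on $\operatorname{spt}\nu$.

By (11), this applies to the components of $\nu*K_l$. They are real analytic, so they vanish identically. Lemma 3 gives $\nabla\Delta\rho_1=0$. Since $\mathcal M(0)$ is invariant under dilations, $\nabla\Delta\rho_t=0$ for every $t$. The second identity in (10) shows that the constant $\Delta\rho_t$ does not depend on $t$.

(b) By compactness, it suffices to show that a tame $\nu\in\mathcal M(0)$ is Lebesgue measure. By (a), $\Delta\rho_t=a$ is constant, so $\rho_t(0)=1+a(t^2-1)/4$. Positivity excludes $a<0$, and tameness excludes $a>0$. Each $\rho_t$ is then a positive harmonic function, hence identically 1. Let $t\to0$. □

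Since $\delta\le2$ and $d-\dim(P,p)\le d$, the bounds (6) are trivial when $\sigma>\eta_0$. For the rest of this section and the next, fix a $\Lambda$-regular point $p$ that satisfies Lemma 2 and has $\sigma=\sigma(p)\le\eta_0$.

**Lemma 5.** *Every sequence $r_j\to0$ has a subsequence that produces a tame tangent measure. Every tangent measure has support $\mathbb R^d$ and satisfies*

$$\rho_{2t}(x)\le\tfrac32\rho_t(x)\quad\text{for all }x\in\mathbb R^d,\ t>0.\tag{12}$$

*Proof.* Put

$$R(r)=\pi^{-d/2}r^{-d}\int e^{-|y-p|^2/r^2}dP(y).$$

Call $r$ *good* if $R(2^kr)\le(3/2)^kR(r)$ for all $k\ge0$. Along good radii $r_j\to0$, divide the rescaled copies of $P$ by $r_j^dR(r_j)$. These measures have uniform polynomial growth. A subsequence converges to a tame tangent measure, with $R(tr_j)/R(r_j)\to\rho_t(0)$ for every $t>0$.

By Lemma 4(b), there is consequently an $r_0>0$ such that $R(r)\le\frac32R(r/2)$ for every good $r\le r_0$. For such $r$, the radius $r/2$ is good as well.

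Let $h(r)=r^{-\alpha}R(r)$, where $2^\alpha=3/2$. By Lemma 2(a), $h(r)\to\infty$ as $r\to0$. Also, $h$ is bounded on $[r_0,\infty)$ and tends to zero at infinity. For small $r$, the maximum of $h$ over $\{2^kr:k\ge0\}$ is therefore attained below $r_0$. The maximizing radius is good, and repeated halving shows that $r$ is good.

So all small radii are good. This proves the first claim, and it proves (12) at $x=0$ for every tangent measure. Lemma 2(b) extends (12) to all $x\in\operatorname{spt}\nu$. In particular, every dilate of $\nu$ about a point of its support is a multiple of a tame measure.

If the support were not $\mathbb R^d$, some open ball would miss it while having a support point on its boundary. Dilating about that point would contradict Lemma 4(b). □

**Lemma 6.** *Every tangent measure satisfies $t|\nabla\log\rho_t(x)|\le C\sigma$ for all $x\in\mathbb R^d$ and $t>0$.*

*Proof.* The support is now $\mathbb R^d$, so (11) holds everywhere. By Lemma 3, the components of $\nabla\Delta\rho_{\sqrt2}=(\nu*\nabla\Delta g)*g$ are combinations of components of $(\nu*K_l)*\partial^\gamma g$ with $|\gamma|\le4$. Since $|\partial^\gamma g|\le Cg_{\sqrt2}$, we obtain $|\nabla\Delta\rho_{\sqrt2}|\le C\sigma\rho_2$.

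By (12), $\rho_s\le4^d\rho_{4t}\le C\rho_t$ for $t\le s\le4t$. Rescaling the preceding bound and integrating the heat equation gives

$$|\nabla\rho_t-\nabla\rho_{2t}|\le\int_t^{2t}\frac s2|\nabla\Delta\rho_s|\,ds\le\frac{C\sigma\rho_t}{t}.$$

The supremum $b$ of $t|\nabla\rho_t|/\rho_t$ over all $x$ and $t$ is finite, because $t|\nabla\rho_t|\le C\rho_{2t}\le C\rho_t$. The last display and (12) yield $b\le\frac34b+C\sigma$. Hence $b\le4C\sigma$. □

## 4 Bounding $\delta$ and $d-\dim P$ (6)

**Distance to the uniform distribution.** Let $\nu$ be a tame tangent measure. The heat equation in (10) is a continuity equation with the smooth velocity field $-\frac t2\nabla\log\rho_t$. By Lemma 6, its speed is at most $C\sigma$. For $t<1$, its flow carries $\rho_t\,dx$ to $\rho_1\,dx$ and moves each point by at most $C\sigma$.

Letting $t\to0$, we obtain a coupling of $\nu$ and $\rho_1\,dx$ with displacement at most $C\sigma$. After decreasing $\eta_0$, this displacement is at most $1/4$. Lemma 6 also gives $\rho_1=1+O(\sigma)$ on each fixed ball.

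Let $\lambda\in\mathcal L(p)$. By Lemma 5, $\lambda$ is the normalization of a measure $\nu'$ that lies between the restrictions of some such $\nu$ to the open and the closed unit ball. Coupled pairs whose second point is within $C\sigma$ of the unit sphere have mass $O(\sigma)$. Every other pair lies entirely inside or entirely outside the sphere. Therefore

$$\Big|\int f\,d\nu'-\int_{\mathcal B(0,1)}f\,dx\Big|\le C\sigma\tag{13}$$

for every 1-Lipschitz $f$ on the unit ball with $|f|\le1$. This includes $f=1$, so we may normalize and conclude that $W_1(\lambda,U)\le C\sigma$.

**Dimension.** We use the method of local entropy averages [Hochman and Shmerkin, 2012]. Cover $M$ by countably many open pieces, on each of which a projection to a $d$-plane is a chart with a 2-Lipschitz inverse. Let $\mu$ be the image of $P$ in one chart, and let $x$ be the image of $p$. Write $Q_k$ for the dyadic cube of side $2^{-k}$ containing $x$. For an integer $m\ge1$, put

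$$D_m(Q)=\sum_{Q'}a_{Q'}\log(2^{dm}a_{Q'}),\qquad a_{Q'}=\frac{\mu(Q')}{\mu(Q)},$$

where $Q'$ runs over the $2^{dm}$ equal subcubes of $Q$.

Given $Q_{mk}$, the variable $\log\big(2^{dm}\mu(Q_{m(k+1)})/\mu(Q_{mk})\big)$ has mean $D_m(Q_{mk})$ and a variance bounded in terms of $d$ and $m$. The strong law for martingales gives, for $\mu$-almost every $x$ and every $m$,

$$\log\big(2^{dmJ}\mu(Q_{mJ})\big)=\sum_{k<J}D_m(Q_{mk})+o(J).\tag{14}$$

We assume that $p$ has this property too, and claim that

$$\limsup_{k\to\infty}D_m(Q_k)\le C+C\sigma^2m.\tag{15}$$

Take any subsequence of the radii $2^{-k}$. Along a further subsequence, we obtain a tame tangent measure $\nu$, and the lifted and rescaled cubes converge to a parallelepiped $Q\subset\mathcal B(0,2\sqrt d)$. It contains a ball of radius $1/2$, so the coupling above gives $\nu(\operatorname{int}Q)\ge c$. In particular,

$$P(\mathcal B(p,2^{-k}))\le C\mu(Q_k)\quad\text{for large }k.\tag{16}$$

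With $t=2^{-m}$, each limiting cell $Q'$ has volume at least $t^d$ and diameter at most $Ct$. Hence

$$\limsup a_{Q'}\le C\nu(\overline{Q'})\le Ct^d\rho_t(y)\quad\text{for every }y\in Q'.$$

Since $a\mapsto a\log^+(t^{-d}a)$ is nondecreasing, the upper limit of $D_m(Q_k)$ along the subsequence is at most $C\int_Q\rho_t\log^+(C\rho_t)$.

To bound this integral, let $\Psi(\rho)=\rho\log\rho-\rho+1\ge0$. Choose a smooth, compactly supported $\chi\ge0$ equal to 1 on $\mathcal B(0,2\sqrt d)$. By (10) and integration by parts,

$$-\frac d{ds}\int\chi\Psi(\rho_s)=\frac s2\int\chi\frac{|\nabla\rho_s|^2}{\rho_s}-\frac s2\int\Psi(\rho_s)\Delta\chi.$$

For $s\le1$, the mass of $\rho_s$ on $\operatorname{spt}\chi$ is at most $C$, and $\rho_s\le Cs^{-d}$ there. By Lemma 6, the right side is at most $C\sigma^2/s+Cs(1+|\log s|)$. Integrating from $t$ to 1 gives $\int\chi\Psi(\rho_t)\le C+C\sigma^2m$. Since $\rho\log^+(C\rho)\le\Psi(\rho)+C\rho$, this proves (15).

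Combining (14), (15) and (16), we obtain

$$d-\dim(P,p)=\limsup_{r\to0}\frac{\log\big(r^{-d}P(\mathcal B(p,r))\big)}{|\log r|}\le\frac Cm+C\sigma^2.$$

Letting $m\to\infty$ proves (6), and with it Theorems 1 and 2. □

## 5 Bounding the proportion of bad radii

The quantity $\beta$ refers to the worst admissible sequence. For Ahlfors regular measures, a randomly chosen radius fails as well.

**Theorem 3.** *Center the PCA at the base point. Let $P$ be Ahlfors regular of dimension $s\in(d-1,d)$, with compact support in $M$ on which $S_p$ is invertible. There are $N>1$ and $c>0$, depending on $M$ and $P$, with the following property.*

*Let $r_n\to0$ and $nr_n^s\to\infty$. Draw $p$ from $P$ and $\log\epsilon$ uniformly from $[\log(r_n/N),\log(Nr_n)]$, independently of each other and of the sample. Then, for all large $n$,*

$$\Pr\big(\|\widehat{II}-II_p\|\ge c\big)\ge c.$$

*Proof.* Constants in this proof depend on $M$ and $P$. Put $\sigma(x,t)=\|\int u\otimes II_x(u,u)\,dP_{x,t}\|$. We claim that, for some $N$ and all small $r$,

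$$\int_{r/N}^{Nr}\!\int\sigma(x,t)\,dP(x)\,\frac{dt}t\ge c.\tag{17}$$

Otherwise there are radii $r_j<j^{-2}$ for which this integral, with $N=j$, has a value $a_j\to0$. Choose $R_j\to\infty$ with $R_j^sa_j\to0$. By Fubini's theorem, there are points $p_j\in\operatorname{spt}P$ such that

$$r_j^{-s}\int_{r_j/j}^{jr_j}\!\int_{\mathcal B(p_j,R_jr_j)}\sigma(x,t)\,dP(x)\,\frac{dt}t\le CR_j^sa_j\to0.\tag{18}$$

Rescale $r_j^{-s}P$ about $p_j$ by the factor $1/r_j$. Along a subsequence, $p_j\to p$ and these measures converge to a measure $\nu$ on $T_pM$. Its support contains 0, and it is $s$-regular at all scales. It satisfies the first inequality in (9), for some $\Lambda$, because $s>d-1$.

Suppose that the third moment in (9) were nonzero at some $(x,t)$ with $\nu(\partial\mathcal B(x,t))=0$. For large $j$, the rescaled integrand in (18) would then be bounded below on a fixed neighborhood of $(x,t)$, which is impossible. Thus $\nu\in\mathcal M(0)$. By Lemma 4(a), $\rho_t(0)$ is an affine function of $t^2$. This contradicts $\rho_t(0)\asymp t^{s-d}$ and proves (17).

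Since $\sigma(x,t)$ is bounded, (17) implies that $\sigma(p,\epsilon)\ge c$ with probability at least $c$. Along any sequence of such pairs, the number of neighbors tends to infinity in probability. Lemma 1 and (8), with the subsequence argument of Sec. 2, show that the error then exceeds a fixed positive constant with probability tending to one. □

## 6 Sharpness

We use a construction in the style of [Kahane, 1969]. Let $\mu$ be the law of a number in $[0,1]$ with independent ternary digits, where the $k$th digit has probabilities

$$\Big(\frac{1-\theta_k}3,\ \frac{1+2\theta_k}3,\ \frac{1-\theta_k}3\Big),\qquad0\le\theta_k\le\theta\le\tfrac12.$$

Take the product of $\mu$ with Lebesgue measure on $[0,1]^{d-1}$. Shrink it and lift it to any given $M$ by a chart as in Sec. 4, and call the result $P$. We claim that

$$\delta(p)\le C\limsup_k\theta_k\quad\text{for }P\text{-almost every }p.\tag{19}$$

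The two outer probabilities agree, so adjacent triadic intervals of equal length have mass ratio $1+O(\theta)$. Inside a triadic interval, the $j$th further subdivision changes the normalized distribution function by at most $\theta(2/3)^{j-1}$. On any subinterval of $[0,1]$ of length $r$, the normalized distribution function is therefore within $C\theta$ of the linear one. The monotone coupling with the uniform law moves points by at most $C\theta r$.

The argument for (13) now gives $\delta\le C\theta$. Near a point that is not a triadic rational, any fixed number of initial digits is constant. Those digits can be ignored, which proves (19).

**The order in (4) is sharp.** Take $\theta_k=\theta$ small. Then (2) holds uniformly, and $\beta\le C\theta^2$ almost everywhere. The law of large numbers for the digits gives

$$\dim(P,p)=d-\frac{\theta^2}{\log3}+O(\theta^3).$$

Thus $\beta(p)\le C(d-\dim(P,p))$ almost everywhere.

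**No density is needed.** Take $\theta_k=1/(2\sqrt k)$. Since $\sum\theta_k^2=\infty$, the measure $P$ is singular with respect to volume [Kakutani, 1948]. Yet $\delta=0$ almost everywhere by (19), so the estimate is consistent almost everywhere.

**Condition (1) cannot be dropped.** Let $M=\Sigma\times\mathbb R$, where $\Sigma$ is a minimal submanifold, such as a catenoid. Let $P$ be the product of normalized volume on a relatively compact open part of $\Sigma$ with $\mu$, for a small constant $\theta_k=\theta>0$.

Almost everywhere, the blow-ups are close to $U$ and invariant under the orthogonal group of $T\Sigma$. The form $q$ is trace-free and depends only on the $T\Sigma$ component. Hence $\int u\otimes q\,d\lambda=0$ for every blow-up, and Lemma 1 gives $\tau=\beta=0$. However, $\dim(P,p)<d$, so (4) fails.

## References

[Aamari and Levrard, 2019] Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *The Annals of Statistics*, 47(1):177–204.

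[Cao et al., 2021] Cao, Y., Li, D., Sun, H., Assadi, A. H., and Zhang, S. (2021). Efficient Weingarten map and curvature estimation on manifolds. *Machine Learning*, 110:1319–1344.

[Chen and Wu, 2025] Chen, C.-W. and Wu, H.-T. (2025). Convergence of Hessian estimator from random samples on a manifold with boundary. *Pure and Applied Analysis*, 7(3):807–864.

[Hochman and Shmerkin, 2012] Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175(3):1001–1059.

[Jaye et al., 2018] Jaye, B., Nazarov, F., and Tolsa, X. (2018). The measures with an associated square function operator bounded in $L^2$. *Advances in Mathematics*, 339:60–112.

[Kahane, 1969] Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *L'Enseignement Mathématique*, 15:185–192.

[Kakutani, 1948] Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49(1):214–224.

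[Kim et al., 2013] Kim, K. I., Tompkin, J., and Theobalt, C. (2013). Curvature-aware regularization on Riemannian submanifolds. In *Proc. ICCV*. With the supplement *On the convergence of the estimate of the second fundamental form*.

[Kirchheim and Preiss, 2002] Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces. *Mathematica Scandinavica*, 90(1):152–160.

[Mattila, 1995] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

[Mattila and Preiss, 1995] Mattila, P. and Preiss, D. (1995). Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. *Journal of the London Mathematical Society*, 52(3):482–496.

[Preiss, 1987] Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Annals of Mathematics*, 125(3):537–643.

[Singer and Wu, 2012] Singer, A. and Wu, H.-T. (2012). Vector diffusion maps and the connection Laplacian. *Communications on Pure and Applied Mathematics*, 65(8):1067–1144.

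[Tolsa, 2009] Tolsa, X. (2009). Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality. *Proceedings of the London Mathematical Society*, 98(2):393–426.
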